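# Counting M-locations using bi-directional dispersion

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex dispersion functions let a risk discount both tails of the loss distribution, but the M-location they induce need not be unique. We ask how large the dispersion must be before $k$ M-locations can coexist, assuming neither symmetry nor unimodality. For every non-convex Barron shape, a second M-location becomes possible exactly when the dispersion exceeds the value of the dispersion function at its inflection point. For the flattest shape we find the exact level for every $k$, in terms of Gauss–Hermite quadrature. Finally, no bounded dispersion function guarantees uniqueness beyond half of its supremum, and Andrews' wave is the only one that reaches this limit.

**Contents.** 1 Introduction · 2 Background · 3 Critical dispersion · 4 Beyond the first critical level · 5 Learning applications · A Appendix summary · B Detailed proofs · C Additional technical facts

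## 1 Introduction

When does a loss distribution have a well-defined center? In the approach to risk design of Holland [8], a candidate $h$ with random loss $\mathsf L(h)$ is evaluated through its *dispersion* about a threshold $\theta$, and the minimizers of this dispersion are its *M-locations*:

$$
D(h;\theta):=\mathbf E\,\rho\!\left(\frac{\mathsf L(h)-\theta}{\sigma}\right),\qquad M_\rho(h):=\operatorname*{arg\,min}_{\theta\in\mathbb R}D(h;\theta). \tag{1}
$$

The *threshold risk* (T-risk) is $\eta\theta+D(h;\theta)$, with $\rho$ taken from the Barron class, whose shape $\alpha\in[-\infty,2]$ governs tail sensitivity. For $\alpha\ge1$ the dispersion is strictly convex and the M-location is unique.

The shapes that suppress outliers most strongly have $\alpha<1$, and for these [8] shows only that $M_\rho(h)$ is non-empty. The set can contain several points, and it can jump under an arbitrarily small change in $h$. Moreover, the T-risk is unbounded below in $\theta$ whenever $\eta\ne0$.

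The usual remedy is to assume symmetry and unimodality. This suits measurement errors, but losses are typically skewed, and their shape changes during training. A T-risk learner does, however, keep track of the *value* of the dispersion. We ask what this single number says about the M-locations. Writing $\underline D:=\min_\theta D$, define the *critical levels*

$$
d_k(\rho):=\inf\{\underline D(\mathsf L):\ \mathsf L\text{ has at least }k\text{ M-locations}\}, \tag{2}
$$

where the infimum runs over all loss distributions. We obtain three sharp results.

- For every Barron shape $\alpha<1$, the level $d_2$ is the value of $\rho$ at its inflection point. Below this level, the thresholds form one interval on which the dispersion is strictly convex (Theorem 3).
- Every bounded dispersion function has $d_2\le\frac12\sup\rho$. Equality holds only for Andrews' wave, up to rescaling (Theorem 4).
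- For $\alpha=-\infty$ we determine every $d_k$ (Theorem 6). This also gives the sharp leading constant for the number of global modes of a Gaussian mixture with bounded means (Corollary 7).

After the background in §2, we treat uniqueness in §3 and counting in §4. Consequences for T-risks and scale selection are in §5. The proofs are collected in §B–§C.

## 2 Background

### 2.1 Notation

**Dispersion.** A *dispersion function* is a continuous, even, non-constant $\rho:\mathbb R\to\mathbb R_+$ that vanishes at zero and is non-decreasing on $\mathbb R_+$. We only consider losses whose dispersion is finite at every threshold, which is no restriction when $\rho$ is bounded. Since $D$ is lower semicontinuous and tends to $\sup\rho$ as $|\theta|\to\infty$, M-locations exist. We drop $h$ when it plays no role. The levels (2) do not depend on $\sigma$, and we take $\sigma=1$ unless it is displayed.

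**Miscellaneous.** The standard Normal density is $\varphi$. Measures are finite and non-negative, and $|\nu|$ is the total mass of $\nu$. Zeros are real, and are counted with multiplicity unless called distinct.

### 2.2 Review of key dispersion functions

**Barron class.** For $\alpha<1$, the family of Barron [2] is

$$
\rho(x;\alpha)=\frac{2-\alpha}{\alpha}\left[\left(1+\frac{x^2}{2-\alpha}\right)^{\alpha/2}-1\right],
$$

with limiting cases $\rho(x;0)=\log(1+x^2/2)$ and $\rho(x;-\infty)=1-e^{-x^2/2}$. The latter is also called the Welsch function. These functions satisfy $|\rho'|\le1$ and $|\rho''|\le1$ [8, Lem. 8]. They are bounded exactly when $\alpha<0$, and $\rho''(x)<0$ exactly when $|x|>x_\alpha$, where

$$
x_\alpha:=\sqrt{(2-\alpha)/(1-\alpha)},\qquad x_{-\infty}:=1.
$$

**Andrews' wave.** This function [1] is $\rho_{\rm A}(x):=(1-\cos x)/2$ for $|x|\le\pi$, and $\rho_{\rm A}(x):=1$ otherwise.

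**S-estimators.** For bounded $\rho$ and $0<b<1$, call $(\theta,\sigma)$ an *S-solution at level $b$* if $\theta$ is an M-location at scale $\sigma>0$ and $\underline D=b\sup\rho$ at that scale. This is the location case of the S-estimator of Rousseeuw and Yohai [18]. For $b\le1/2$ the level $b$ is its breakdown point, the fraction of arbitrary contamination it tolerates.

### 2.3 Closely related work

Freedman and Diaconis [6] showed that redescending M-estimators can have several population minimizers. We borrow their device of a symmetric law whose center is a local maximum. Mizera [15] proved their conjecture that a sufficiently large studentized scale restores uniqueness for symmetric laws. Uniqueness of S-functionals has been established for classes of symmetric laws by Tatsuoka and Tyler [21], and over contamination neighborhoods of a central model by Salibian-Barrera and Zamar [19]. For the unbounded dispersions given by Student likelihoods, joint estimation of location and scale has a unique solution under a condition on atoms only [12, 4]. Local convexity in redescending regression is studied under a regression model in [14, 7]. Our conditions involve no model, and our constants are exact.

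On counting, Oliveira [16] and Duan [3] recently proved that the potential of $n$ point charges, if non-constant on a line, has at most $2n-1$ critical points there. For $-\infty<\alpha<0$, an $n$-point loss distribution therefore has at most $n$ M-locations. For Gaussian mixtures with means in an interval of length $B$, the largest number of modes has order $B^2$ [5, 17, 11]. Our bound depends on neither the size nor the diameter of the support. Its proof combines two classical tools, Laguerre's rule of signs [9] and the extremal property of Gaussian quadrature [10], with a new argument that forces the extremal M-locations to merge.

## 3 Critical dispersion

### 3.1 Convexity below a level

Although $\rho''$ takes negative values, it may be bounded below by an affine function of $\rho$. Such a bound survives averaging over any distribution, and a Sturm-type comparison turns it into a global statement.

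**Lemma 1** (Hidden convexity). *Let the dispersion function $\rho$ have a Lipschitz derivative, and suppose that for some $\kappa,d>0$,*

$$
\rho''\ge\kappa(d-\rho)\quad\text{almost everywhere}. \tag{3}
$$

*Then for every loss distribution, $D''\ge\kappa(d-D)$ almost everywhere, and $\{\theta:D(\theta)<d\}$ is a bounded, possibly empty, interval. In particular, the M-location is unique when $\underline D<d$.*

For smooth functions, this argument loses nothing.

**Proposition 2** (The first critical level). *Let $\rho$ be a non-convex dispersion function with a bounded, continuous second derivative. Then*

$$
d_2(\rho)=\inf\{\mathbf E\rho(\mathsf X):\ \mathsf X\text{ is finitely supported and }\mathbf E\rho''(\mathsf X)<0\}. \tag{4}
$$

*If this number is positive, it is the largest $d$ for which (3) holds with some $\kappa>0$.*

### 3.2 Critical level under Barron dispersion

Set $d^*_\alpha:=\rho(x_\alpha;\alpha)$ and $\kappa_\alpha:=2/x_\alpha^4$.

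**Theorem 3** (Uniqueness up to the inflection value). *Let $\rho=\rho(\cdot;\alpha)$ with $-\infty\le\alpha<1$, and let $\sigma>0$. Then $d_2(\rho)=d^*_\alpha$. More precisely:*

1. *For every loss distribution, $\{D<d^*_\alpha\}$ is a bounded, possibly empty, interval, and $D''\ge\kappa_\alpha(d^*_\alpha-D)/\sigma^2$.*
2. *If $\underline D\le d^*_\alpha$, the M-location is unique.*
3. *For every $d\in(d^*_\alpha,\sup\rho)$, some bounded loss has $\underline D=d$ and at least two M-locations.*

For example, $d^*_0=\log2$, $d^*_{-2}=1/2$, and $d^*_{-\infty}=1-e^{-1/2}$. Local convexity is obvious when every loss lies within $\sigma x_\alpha$ of the threshold. The theorem only requires this on average, as measured by $\rho$, so individual losses can be arbitrarily remote. A single threshold with $D(\theta)<d^*_\alpha$ certifies that the M-location is unique, and that the dispersion is convex between that threshold and the M-location.

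### 3.3 The best possible dispersion function

For bounded $\rho$, the ratio $d_2/\sup\rho$ is the level up to which an S-estimator can be tuned while its location is guaranteed to be unique. It is natural to ask which $\rho$ maximizes this ratio. The answer requires no differentiability assumption.

**Theorem 4** (Characterization of Andrews' wave). *Every dispersion function with $\sup\rho=1$ has $d_2(\rho)\le1/2$. Equality holds if and only if $\rho(x)=\rho_{\rm A}(\omega x)$ for some $\omega>0$.*

Thus one can reject remote losses completely, take the breakdown point arbitrarily close to $1/2$, and keep uniqueness for all distributions. The cosine appears because uniqueness forces an inequality version of d'Alembert's functional equation.

*Remark 5* (Tukey's biweight). Let $\rho=1-y^3$ with $y=(1-x^2)_+$. Then

$$
\rho''=6-6\rho\cdot\frac{1+5y}{1+y+y^2}.
$$

The fraction is largest at $y=(\sqrt{21}-1)/5$, where $\rho''<0$. Hence (3) holds with $d=(3+2\sqrt{21})/25$ and $\kappa=6/d$, with equality at this point and at $x=0$. Mixing these two points in (4) gives $d_2=(3+2\sqrt{21})/25\approx0.4866$.

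## 4 Beyond the first critical level

For $\alpha=-\infty$ we can locate the appearance of every further M-location. Let $\xi_1<\dots<\xi_k$ and $w_1,\dots,w_k>0$ be the nodes and weights of the $k$-point Gauss–Hermite rule. That is, $\sum_iw_iP(\xi_i)=\int P\varphi$ for every polynomial $P$ of degree less than $2k$.

**Theorem 6** (All critical levels). *For $\rho(x)=1-e^{-x^2/2}$ and every $k\ge2$,*

$$
d_k(\rho)=1-\left(\sum_{i=1}^kw_i\,e^{\xi_i^2/2}\right)^{-1}. \tag{5}
$$

*For every loss distribution and every $d\le d_k$, the set $\{D\le d\}$ has fewer than $k$ connected components. The infimum (2) is therefore not attained. It is approached by $k$-point distributions with exactly $k$ M-locations, whose atoms tend to $\xi_1,\dots,\xi_k$.*

The first values are $d_2=1-e^{-1/2}\approx0.393$, in agreement with Theorem 3, then $d_3=1-3/(2+e^{3/2})\approx0.537$ and $d_4\approx0.615$. The obvious construction, with $k$ remote clusters, has dispersion close to $1-1/k$. It is far from extremal, since $1-d_k$ has order $k^{-1/2}$.

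**Corollary 7** (Sharp counts). *Let $\alpha=-\infty$.*

1. *Among losses with $\underline D\le d$, the largest number of M-locations is $(1+o(1))\,\pi/(8(1-d)^2)$ as $d\uparrow1$.*
2. *Among losses confined to an interval of length $B$, it is $(1+o(1))\,B^2/(16\sigma^2)$ as $B/\sigma\to\infty$.*

These M-locations are the global modes of a Gaussian mixture, so the second statement supplies, for global modes, the constant in the quadratic order of [5, 17, 11]. It also applies to the nonparametric maximum likelihood estimator of a unit-variance Gaussian location mixture, whose atoms are global modes of a mixture centered at the observations [13]. On a sample of range $B$, that estimator has at most $(1+o(1))B^2/16$ atoms.

**Limitations.** For finite $\alpha$ we determine $d_2$, but not $d_k$ for $k\ge3$, because the proof of Theorem 6 relies on the exponential form of the Gaussian kernel. Our results concern optimization over the threshold, and do not give global convergence in $h$.

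## 5 Learning applications

### 5.1 Optimal thresholds for non-convex shapes

Theorem 3 identifies a range over which the threshold of a non-convex T-risk can be optimized.

**Corollary 8** (Well-posed thresholds). *Let $\alpha<1$, and suppose that $\underline D(h)\le d^*_\alpha-\epsilon$ for some $\epsilon>0$.*

1. *The set $\{\theta:D(h;\theta)\le d^*_\alpha-\epsilon\}$ is a compact interval. For every $\eta\in\mathbb R$, the T-risk is $(\kappa_\alpha\epsilon/\sigma^2)$-strongly convex there, and so has a unique minimizer on this set.*
2. *If $\Delta:=\mathbf E|\mathsf L(h')-\mathsf L(h)|\le\sigma\epsilon/4$, then $M_\rho(h')$ is also unique, and*
$$|M_\rho(h')-M_\rho(h)|\le\frac{2\Delta}{\kappa_\alpha\epsilon}.$$

Since the distribution is arbitrary, the corollary applies in particular to empirical distributions, where its hypothesis can be checked directly.

### 5.2 Choosing the scale

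The regression experiments of [8] set $\theta$ and $\sigma$ to the median initial loss. An S-solution is an alternative, and we can say exactly when it is unambiguous.

**Corollary 9** (Robustness versus uniqueness). *Let $\alpha<0$. Every loss distribution has at most one S-solution at level $b$ if and only if*

$$
b\le1-\left(\frac{1-\alpha}{2-\alpha}\right)^{|\alpha|/2},
$$

*where the right-hand side is $1-e^{-1/2}$ for $\alpha=-\infty$.*

The admissible breakdown point is thus 25% at $\alpha=-2$ and about 39.3% at $\alpha=-\infty$. By Theorem 4, the limit of 50% belongs to Andrews' wave alone.

## A Appendix summary

- §B.1: Uniqueness below the critical level (Lemma 1, Proposition 2, Theorem 3, Corollaries 8–9)
- §B.2: Andrews' wave (Theorem 4)
- §B.3: Counting (Theorem 6, Corollary 7)
- §C: Two lemmas on zeros of exponential sums

## B Detailed proofs

### B.1 Uniqueness below the critical level

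*Proof of Lemma 1.* A non-negative function with Lipschitz derivative satisfies $|\rho'|\le C\sqrt\rho$. Thus $\rho'(\mathsf L-\theta)$ is integrable, and $D$ has the Lipschitz derivative $-\mathbf E\rho'(\mathsf L-\theta)$. Put $f:=\rho-d$ and $F:=D-d$. Integrating (3) over intervals and taking expectations shows that $F''+\kappa F\ge0$ almost everywhere.

Let $\omega:=\sqrt\kappa$ and $T:=\pi/\omega$. Two integrations by parts give

$$
\omega\,[f(x)+f(x+T)]=\int_0^T(f''+\kappa f)(x+s)\sin(\omega s)\,ds\ge0. \tag{6}
$$

If $|x-y|>T$, multiplying both points by $T/|x-y|$ does not increase $f$ at either of them. Hence $f(x)+f(y)\ge0$ whenever $|x-y|\ge T$. Taking expectations, $F(a)+F(b)\ge0$ whenever $b-a\ge T$.

If instead $0<b-a<T$, then $c(\theta):=\cos(\omega(\theta-(a+b)/2))$ is positive on $[a,b]$, and

$$
\big(c^2(F/c)'\big)'=c\,(F''+\kappa F)\ge0.
$$

So $(F/c)'$ can only change sign from negative to positive, and

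$$
F/c\le\max\{F(a)/c(a),\,F(b)/c(b)\}\quad\text{on }[a,b]. \tag{7}
$$

Any two points of $\{F<0\}$ are therefore less than $T$ apart, and the segment between them lies in $\{F<0\}$. On this interval $F''>0$ almost everywhere, so $D$ is strictly convex there. ∎

*Proof of Proposition 2.* Let $d$ be the right-hand side of (4). Given $\mathsf X$ with $\mathbf E\rho''(\mathsf X)<0$, let $\mathsf L$ be $\mathsf X$ times an independent fair sign. Then $D$ is even and $D''(0)<0$. So there are at least two M-locations, and $\underline D<\mathbf E\rho(\mathsf X)$. This proves $d_2\le d$, and settles the case $d=0$.

Suppose $d>0$. The convex hull of $\{(\rho(x)-d,\rho''(x)):x\in\mathbb R\}$ misses the open negative quadrant. By separation, there are $\lambda,\lambda'\ge0$, not both zero, with $\lambda(\rho-d)+\lambda'\rho''\ge0$ on $\mathbb R$. Evaluating at zero rules out $\lambda'=0$, and non-convexity rules out $\lambda=0$. Thus (3) holds with $\kappa=\lambda/\lambda'$. By Lemma 1, every level satisfying (3) is at most $d_2$, which proves both claims. ∎

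*Proof of Theorem 3.* By rescaling, take $\sigma=1$. For finite $\alpha$, put $y:=(1+x^2/(2-\alpha))^{-1}\in(0,1]$ and $\beta:=1-\alpha/2$. Direct differentiation, valid also at $\alpha=0$, gives

$$
\rho''(x)=y^\beta\,[(2-\alpha)y-(1-\alpha)],\qquad \frac{d\rho}{dy}=-\beta y^{\beta-2}.
$$

The inflection point corresponds to $y_0=(1-\alpha)/(2-\alpha)$, and $\kappa_\alpha=2y_0^2$. Therefore

$$
\frac{d}{dy}(\rho''+\kappa_\alpha\rho)=\beta y^{\beta-2}\,[(4-\alpha)y^2-(1-\alpha)y-2y_0^2].
$$

The convex quadratic in brackets is negative at zero and vanishes at $y_0$. Hence $\rho''+\kappa_\alpha\rho$ is minimized exactly at $\pm x_\alpha$, with value $\kappa_\alpha d^*_\alpha$. The same holds for $\alpha=-\infty$, where $\rho''+2\rho=2-(1+x^2)e^{-x^2/2}$. Thus (3) holds with $(\kappa,d)=(\kappa_\alpha,d^*_\alpha)$, and is strict away from $\pm x_\alpha$. Lemma 1 gives part 1, and gives part 2 when $\underline D<d^*_\alpha$.

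Suppose that $\underline D=d^*_\alpha$ is attained at $a<b$. Inequality (6) is now strict, so $b-a<T$, and (7) forces $F=0$ on $[a,b]$. For every $\theta\in(a,b)$ we then have $\mathbf E(f''+\kappa_\alpha f)(\mathsf L-\theta)=0$, which means $|\mathsf L-\theta|=x_\alpha$ almost surely. This cannot hold for three different values of $\theta$, so part 2 follows.

For part 3, consider symmetric laws with compact support in $\{|x|>x_\alpha\}$. Each has $D''(0)<0$, and hence at least two M-locations. The uniform law on $\{-a,a\}$ has $\underline D<\rho(a)<d$ when $a$ is slightly larger than $x_\alpha$. The uniform law on $\{A\le|x|\le2A\}$ has $\underline D\to\sup\rho$ as $A\to\infty$. Along mixtures of two such laws the minimizers stay in a fixed compact interval, so $\underline D$ varies continuously and takes the value $d$. ∎

*Proof of Corollary 8.* Part 1 is immediate from Theorem 3. For part 2, the bounds on $\rho'$ and $\rho''$ show that the two dispersions differ uniformly by at most $\Delta/\sigma\le\epsilon/4$, and their derivatives by at most $\Delta/\sigma^2$. Hence $\underline D(h')\le d^*_\alpha-3\epsilon/4$, and $\theta':=M_\rho(h')$ is unique. Also

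$$
D(h;\theta')\le d^*_\alpha-\epsilon/2,\qquad |\partial_\theta D(h;\theta')|\le\Delta/\sigma^2.
$$

Between $M_\rho(h)$ and $\theta'$, Theorem 3 gives $\partial_\theta^2D(h;\cdot)\ge\kappa_\alpha\epsilon/(2\sigma^2)$. The bound follows from the mean value theorem. ∎

*Proof of Corollary 9.* A constant loss has no S-solution. For any other loss, $\underline D$ is strictly decreasing in $\sigma$, because the minimum is attained and $\rho$ is strictly increasing on $\mathbb R_+$. So at most one scale is possible. By Theorem 3, the location is unique for all distributions exactly when $b\le d^*_\alpha/\sup\rho$, which is the stated bound. ∎

### B.2 Andrews' wave

*Proof of Theorem 4.* Choose $a$ with $\rho(a)>1/2$, and let $\mathsf L$ be uniform on $\{-a,a\}$. Then $D(a)\le1/2<D(0)$, so symmetry gives $d_2\le1/2$. Andrews' wave satisfies (3) with $\kappa=1$ and $d=1/2$, so it attains equality.

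Conversely, suppose $d_2(\rho)=1/2$. Put $K:=1-2\rho$, which is non-increasing on $\mathbb R_+$ from $1$ to the limit $-1$. A constant loss has a unique M-location, so $K(x)<1$ for $x>0$.

*Step 1: a functional inequality.* Fix $t>0$, and write $\Delta_tK(x):=K(x+t)+K(x-t)-2K(x)$. If a finitely supported $\mathsf X$ has $\mathbf EK(\mathsf X)>0$, then its symmetrization has $\underline D<1/2$. Its M-location is therefore unique, and must be zero. Comparing $D(t)$ with $D(0)$ gives $\mathbf E\Delta_tK(\mathsf X)<0$.

Thus the convex hull of $\{(K(x),\Delta_tK(x)):x\in\mathbb R\}$ misses the open positive quadrant. Since $K(0)=1$, a separating functional must put positive weight on the second coordinate. We obtain $\lambda=\lambda(t)\ge0$ such that

$$
\Delta_tK(x)+\lambda K(x)\le0\qquad(x\in\mathbb R). \tag{8}
$$

At $x=0$ this gives $\lambda\le2(1-K(t))$, so $\lambda\to0$ as $t\to0$.

*Step 2: an almost conserved energy.* For $j\ge0$, let

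$$
K_j:=K(jt),\qquad E_j:=(K_j-K_{j+1})^2+\lambda K_jK_{j+1}.
$$

For $j\ge1$, monotonicity of $K$ and (8) give

$$
E_j-E_{j-1}=(K_{j+1}-K_{j-1})\,(\Delta_tK(jt)+\lambda K_j)\ge0.
$$

Moreover $E_j\to\lambda$, while $E_0=\lambda+(1-K_1)^2-\lambda(1-K_1)\ge\lambda-\lambda^2/4$. In particular $\lambda>0$, since otherwise $(K_j)$ would be constant. Hence

$$
K_j-K_{j+1}=\sqrt\lambda\,\sqrt{1-K_jK_{j+1}-\delta_j},\qquad0\le\delta_j\le\lambda/4.
$$

*Step 3: the limit.* Summing over $0\le j<\lfloor x/t\rfloor$ gives

$$
1-K(t\lfloor x/t\rfloor)=\frac{\sqrt\lambda}{t}\sum_jt\sqrt{1-K_jK_{j+1}-\delta_j}.
$$

As $t\to0$, uniform continuity shows that the sum tends to $I(x):=\int_0^x\sqrt{1-K^2}$. Taking $x$ to be a positive zero of $K$, where $I(x)>0$, we see that $\sqrt\lambda/t$ has a limit $\omega\in(0,\infty)$. It follows that $1-K(x)=\omega I(x)$ for all $x\ge0$.

Consequently $(\arccos K)'=\omega$ wherever $x>0$ and $K(x)>-1$. So $K(x)=\cos\omega x$ on $[0,\pi/\omega]$, and $K=-1$ afterwards by monotonicity. ∎

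### B.3 Counting

For a measure $\nu$, let $u_\nu(\theta):=\int\varphi(x-\theta)\,\nu(dx)$. This function is analytic and vanishes at infinity, so $1-u_\nu$ has finitely many zeros. We will use the identity

$$
e^{\theta^2/2}(1-u_\nu(\theta))=\int e^{\theta x}\varphi(x)\,(dx-\nu(dx)). \tag{9}
$$

Together with the rule of signs (Lemma 11), it shows that

$$
\nu\text{ is supported on }n\text{ points}\implies1-u_\nu\text{ has at most }2n\text{ zeros}. \tag{10}
$$

Define $\nu_k:=\sum_{i=1}^k(w_i/\varphi(\xi_i))\,\delta_{\xi_i}$ and $m_k:=|\nu_k|$. The main work lies in the following inequality.

**Proposition 10** (Mass needed for level crossings). *If $1-u_\nu$ has at least $2k$ zeros, then $|\nu|\ge m_k$. Equality holds only for translates of $\nu_k$.*

*Proof.* We first treat the case where the zeros coincide, and then show that this case is extremal.

*Step 1: a single zero.* Suppose there is one zero of order at least $2k$, and translate it to the origin. By (9), this is equivalent to $\varphi\nu$ having the standard Normal moments of orders $0,\dots,2k-1$.

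Let $H$ be the polynomial of degree less than $2k$ that matches $1/\varphi$ and its derivative at every $\xi_i$. Since $(1/\varphi)^{(2k)}>0$, the interpolation remainder formula gives $H\le1/\varphi$, with equality only at the nodes. Hence

$$
|\nu|\ge\int H\varphi\,d\nu=\int H\varphi\,dx=\sum_iw_iH(\xi_i)=m_k.
$$

Equality forces $\nu$ to be supported on the nodes, and the moments then force $\nu=\nu_k$.

*Step 2: an extremal measure.* Given a measure as in the statement, fix a compact interval $J$ containing its zeros. Minimize mass among all measures for which $1-u$ has at least $2k$ zeros in $J$.

A minimizing sequence has a vaguely convergent subsequence. Along it, $u$ and all its derivatives converge uniformly on $J$, so by Rolle's theorem the limit retains $2k$ zeros in $J$. Mass is lower semicontinuous, so a minimizer exists.

Let $\nu$ now be any minimizer, and write $u=u_\nu$. Let $t_1<\dots<t_r$ be all the zeros of $1-u$ in $J$, with exact multiplicities $n_j$, and put $N:=\sum_jn_j\ge2k$. By Step 1, both claims follow if $r=1$. We therefore assume $r\ge2$ and derive a contradiction.

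*Step 3: multipliers.* For a measure $\nu'$, let $A_t\nu'\in\mathbb R^N$ list the derivatives $u_{\nu'}^{(l)}(t_j)$ for $0\le l<n_j$, and put $e:=A_t\nu$. To a vector $c\in\mathbb R^N$ associate

$$
p:=\sum_{j=1}^rp_j,\qquad p_j(x):=\sum_{l<n_j}c_{jl}\,\partial_\theta^l\varphi(x-\theta)\big|_{\theta=t_j}=q_j(x)\,\varphi(x-t_j).
$$

Here $q_j$ is a polynomial of degree less than $n_j$, whose coefficient of $x^{n_j-1}$ is $c_j:=c_{j,n_j-1}$. We have

$$
\langle c,A_t\nu'\rangle=\int p\,d\nu',\qquad\langle c,e\rangle=\int p\,dx.
$$

If $c\ne0$ and $p\ge0$, the second quantity is positive. By separation, $e$ is interior to the convex cone generated by the vectors $A_t\delta_x$. So $e$ is a strictly positive combination of finitely many of these vectors that span $\mathbb R^N$. Adjusting the coefficients gives a constant $C$ such that

$$
\text{for all }(t',e')\text{ near }(t,e),\text{ some }\nu'\text{ has }A_{t'}\nu'=e'\text{ and }|\nu'|\le C. \tag{11}
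$$

Let $V:=\{v\in\mathbb R^r:v_1\ge0,\ v_r\le0\}$. For $v\in V$ and small $s>0$, the points $t+sv$ remain ordered and inside $J$. Put $Bv:=\sum_jv_j\,\partial_{t_j}A_t\nu$ and

$$
\Phi(y):=\inf\{|\nu'|:A_t\nu'+Bv=y,\ v\in V\}.
$$

This function is convex, non-negative, and finite near $e$.

We claim that $\Phi(e)=|\nu|$. Otherwise some $(\nu',v)$ is feasible for $\Phi(e)$ with $|\nu'|<|\nu|$. The measure $\nu^s:=(1-s)\nu+s\nu'$ then satisfies $A_{t+sv}\nu^s=e+O(s^2)$. Set $\delta:=s^{3/2}$. By (11), for small $s$ there is a measure $\gamma^s$ of mass at most $C$ with

$$
A_{t+sv}\gamma^s=\frac{e-(1-\delta)A_{t+sv}\nu^s}{\delta}=e+O(s^{1/2}).
$$

The measure $(1-\delta)\nu^s+\delta\gamma^s$ is feasible in Step 2, and its mass is $|\nu|-s(|\nu|-|\nu'|)+O(s^{3/2})$. This contradicts minimality, proving the claim.

Now take $c$ to be a subgradient of $\Phi$ at $e$, and define

$$
G_j:=\int p_j'\,d\nu=-c_j\,u^{(n_j)}(t_j). \tag{12}
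$$

Since $\langle c,Bv\rangle=-\sum_jv_jG_j$, the subgradient inequality yields

$$
\int(1-p)\,d\nu'+\sum_jv_jG_j\ge\int(1-p)\,d\nu
$$

for all measures $\nu'$ and all $v\in V$. Varying $\nu'$ shows that $p\le1$ on $\mathbb R$ and that $p=1$ on the support of $\nu$. Hence $p'=0$ on that support, and $\sum_jG_j=0$. Varying $v$ then gives

$$
G_j=0\quad(1<j<r),\qquad G_1=-G_r\ge0. \tag{13}
$$

The analytic function $1-p$ tends to one at infinity, so $\nu$ is supported on a finite number $n\ge1$ of points. The derivative $p'$ vanishes at each of them and between consecutive ones, so it has at least $2n-1$ distinct zeros. We will apply Lemma 12 to

$$
\frac{p'(x)}{\varphi(x)}=\sum_jP_j(x)e^{t_jx},\qquad P_j:=e^{-t_j^2/2}\big(q_j'-(x-t_j)q_j\big).
$$

If $q_j\ne0$, then $P_j$ has degree one higher than $q_j$, and a leading coefficient of the opposite sign. Since $u^{(n_j)}(t_j)\ne0$, (12) shows that $G_j=0$ implies $c_j=0$, and hence $\deg P_j<n_j$.

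*Step 4: the case $G_1=0$.* Here $\deg P_j<n_j$ for every $j$. By (10), $p'$ has at least $2n-1\ge N-1$ distinct zeros. Lemma 12 shows that $p_1'$ has the same strict sign at every zero of $p'$, and in particular on the support of $\nu$. Then $G_1\ne0$, a contradiction.

*Step 5: the case $G_1>0$.* Now $c_1$ and $c_r$ are non-zero. The signs of $p$ near $-\infty$ and $+\infty$ are, respectively,

$$
s_-:=(-1)^{n_1-1}\operatorname{sign}c_1,\qquad s_+:=\operatorname{sign}c_r.
$$

By (12)–(13), these are also the signs of $u-1$ just to the left of $t_1$ and just to the right of $t_r$. Let $\iota_\pm$ equal one if $s_\pm>0$, and zero otherwise.

Both $u$ and $p$ vanish at infinity. So each positive sign gives a zero of $1-u$ outside $[t_1,t_r]$, and each negative sign gives a zero of $p'$ outside the convex hull of the support of $\nu$. By (10), the first observation gives

$$
2n\ge N+\iota_-+\iota_+. \tag{14}
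$$

By the second, the number of distinct zeros of $p'$ is at least

$$
2n-1+(1-\iota_-)+(1-\iota_+)\ge N+1.
$$

Apply Lemma 12 with $\ell_1=n_1+1$, $\ell_r=n_r+1$, and $\ell_j=n_j$ otherwise. It shows that $G_1$ has the sign of $-c_1$. Hence $c_1<0$, and $\iota_-=1$ exactly when $n_1$ is even.

Finally, apply Lemma 11 to

$$
\frac{1-p(x)}{\varphi(x)}=\int e^{tx}e^{-t^2/2}\,dt-\sum_je^{-t_j^2/2}q_j(x)e^{t_jx}.
$$

The density is positive, so each minus sign in the sign word accounts for exactly two changes. The contributions are as follows.

- The string at $t_1$ has $n_1$ letters and ends with a plus. It accounts for $2\lfloor n_1/2\rfloor=n_1-1+\iota_-$ changes.
- Each interior string has at most $n_j-1$ letters, and accounts for at most $n_j$ changes.
- The string at $t_r$ has $n_r$ letters and ends with $-s_+$. It accounts for at most $n_r+\iota_+$ changes.

Thus $1-p$ has at most $N-1+\iota_-+\iota_+$ zeros, which is less than $2n$ by (14). But it has a zero of order at least two at each of the $n$ support points. This contradiction completes the proof. ∎

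*Proof of Theorem 6.* The right-hand side of (5) equals $1-\sqrt{2\pi}/m_k$. Let $d$ be at most this value, and let $\nu$ be the law of $\mathsf L$ multiplied by $\sqrt{2\pi}/(1-d)$. Then $|\nu|\le m_k$ and $\{D\le d\}=\{u_\nu\ge1\}$.

Each component of this compact set accounts for at least two zeros of $1-u_\nu$: either two endpoints, or one multiple zero. If there were $k$ or more components, Proposition 10 would make $\nu$ a translate of $\nu_k$. However, by (9)–(10), the only zero of $1-u_{\nu_k}$ is the origin, with order exactly $2k$. This proves the statement on components, and the lower bound on $d_k$.

For the upper bound, consider $\nu=\sum_{i=1}^ka_i\delta_{x_i}$. Take the successive divided differences of $1-u_\nu$, of orders $0,\dots,2k-1$, along the nodes $\theta_1,\theta_1,\dots,\theta_k,\theta_k$. These $2k$ functions are smooth in $(a,x,\theta)$, and they vanish at $\nu=\nu_k$, $\theta=0$. Their Jacobian in $(a,x)$ is invertible there. Indeed, a non-zero left null vector would give a non-zero polynomial of degree less than $2k$ with a double zero at each $\xi_i$.

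By the implicit function theorem, for distinct $\theta_j$ near zero there is a $k$-point measure $\nu$ near $\nu_k$ such that $1-u_\nu$ has a multiple zero at each $\theta_j$. By (10), these zeros are exactly double and there are no others, so $u_\nu\le1$. The law $\nu/|\nu|$ has exactly the M-locations $\theta_1,\dots,\theta_k$. Its dispersion $1-\sqrt{2\pi}/|\nu|$ tends to the right-hand side of (5) as $\theta\to0$. ∎

*Proof of Corollary 7.* Let $g(x):=x+m_k/2-\nu_k((-\infty,x])$, which is odd away from its jumps. Then $\varphi*g$ is odd and has derivative $1-u_{\nu_k}$, so it has a zero of order $2k+1$ at the origin. By Lemma 11, $g$ changes sign at least $2k+1$ times.

At least $k$ of these changes go from positive to negative, and such a change can only occur at one of the $k$ jumps. In particular the last jump crosses zero, so

$$
\xi_k<m_k/2<\xi_k+\nu_k(\{\xi_k\}).
$$

Since $u_{\nu_k}\le1$, every atom of $\nu_k$ has mass at most $\sqrt{2\pi}$. The largest node satisfies $\xi_k/(2\sqrt k)\to1$ [20, §6.32]. Therefore $m_k\sim4\sqrt k$ and $1-d_k\sim\sqrt{\pi/(8k)}$, which proves part 1.

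For part 2, take $\sigma=1$. Theorem 6 supplies a loss with $k$ M-locations whenever $2\xi_k<B$, which gives the lower bound. Conversely, given a loss with $k$ M-locations, let $\nu$ be the multiple of its law for which $\max u_\nu=1$. Integrate $u_\nu$ over the supporting interval enlarged by $\sqrt B$ on each side. By Proposition 10,

$$
B+2\sqrt B\ge|\nu|\int_{-\sqrt B}^{\sqrt B}\varphi\ge m_k\int_{-\sqrt B}^{\sqrt B}\varphi.
$$

Together with $m_k\sim4\sqrt k$, this gives $k\le(1+o(1))B^2/16$. ∎

## C Additional technical facts

Let $t_1<\dots<t_r$, let the $P_j$ be real polynomials, and consider

$$
f(x)=\sum_{j=1}^rP_j(x)e^{t_jx}+\int e^{tx}g(t)\,dt. \tag{15}
$$

Assume that the integral converges absolutely for all $x$. On each open interval cut out by the $t_j$, assume that $g$ is positive throughout, negative throughout, or zero.

The *sign word* of (15) is read from left to right along the $t$-axis. Each interval with $g\ne0$ contributes the sign of $g$. Each $P_j\ne0$ contributes an alternating string of $\deg P_j+1$ signs, ending with the sign of its leading coefficient. The following is a form of Laguerre's classical rule; see [9].

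**Lemma 11** (Rule of signs). *If the sign word is non-empty, then $f$ has at most as many zeros as the word has sign changes.*

*Proof.* We induct on the number of changes. If there are none, every $P_j$ is constant and all non-zero terms have one sign, so $f$ has no zeros.

Otherwise consider $f'-t_jf$, which again has the form (15). This operation reverses every sign to the left of $t_j$, preserves those to the right, and replaces $P_j$ by $P_j'$. We can choose $j$ so that exactly one change disappears:

- If some polynomial is non-constant, choose its index.
- Otherwise, take two adjacent opposite letters. If one comes from a constant $P_j$, choose that index. If both come from intervals, choose a $t_j$ between them.

The new word is non-empty. By Rolle's theorem applied to $e^{-t_jx}f$, the function $f$ has at most one more zero than $f'-t_jf$. ∎

**Lemma 12** (Sign of the first summand). *Let $r\ge2$ and $f(x)=\sum_{j=1}^rP_j(x)e^{t_jx}\not\equiv0$, where $\deg P_j<\ell_j$ for integers $\ell_j\ge1$. Put $\ell:=\sum_j\ell_j$, and suppose that $f$ has at least $\ell-1$ distinct zeros. Then $\deg P_j=\ell_j-1$ for every $j$. Moreover, at every zero $z$ of $f$, the value $P_1(z)$ is non-zero and has the sign of the leading coefficient of $P_1$.*

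*Proof.* The claim on degrees follows from Lemma 11. If $\ell_1=1$, nothing remains to prove. Otherwise translate so that $z=0$, which preserves the signs of the leading coefficients.

Put $S_j:=\sum_{i\le j}P_i(0)$, so that $S_r=0$. Summation by parts gives

$$
\frac{f(x)}x=\sum_{j=1}^r\frac{P_j(x)-P_j(0)}x\,e^{t_jx}-\sum_{j=1}^{r-1}S_j\int_{t_j}^{t_{j+1}}e^{tx}\,dt.
$$

The sign word of the right-hand side has at most $\sum_j(\ell_j-1)+(r-1)=\ell-1$ letters, while the function has at least $\ell-2$ zeros. By Lemma 11, all of these letters are present and they alternate. The string at $t_1$ ends with the sign of the leading coefficient of $P_1$, and the next letter is the sign of $-S_1=-P_1(0)$. The claim follows. ∎
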